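# Degree of nonlinearity modulo the range—converse results for approximate source conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hein and Hofmann derived convergence rates for nonlinear Tikhonov regularization from a distance function and a degree of nonlinearity $(c_1,c_2)$ with $c_1>0$. We ask which operators have these rates. We consider weakly continuous operators in reflexive Banach spaces and a $q$-coercive Bregman distance, and we vary the penalty by linear functionals. In Hilbert space this means varying the initial guess. With their parameter choice, their error rate and a residual of the order of the noise level hold for all small admissible subgradients if and only if the Taylor remainder obeys a bound of degree type after subtraction of a range invariant part. In that case we determine, up to a meagre set, all subgradients for which the rates hold. If the remainder is bounded by the Bregman distance and $c_2>0$, the error rate alone forces the condition. For $c_2=0$ this can fail. Backward semilinear heat equations in up to three dimensions, with bounded first and second derivatives of the reaction term, satisfy the new condition, although both classical conditions can fail for them.

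## 1. Introduction

We consider an ill-posed equation $F(u)=v$ with solution $u^\dagger$, data satisfying $\|v^\delta-v\|\le\delta$, and minimizers $u_\alpha^\delta$ of

$$\|F(u)-v^\delta\|^p+\alpha\,\Omega(u),\qquad 1<p<\infty. \tag{1.1}$$

The *method of approximate source conditions* predicts the error of $u_\alpha^\delta$ from linear information: how well a subgradient $\xi\in\partial\Omega(u^\dagger)$ can be approximated from the range of $F'(u^\dagger)^*$. Hein and Hofmann [8] proved such predictions for operators with a *degree of nonlinearity* $(c_1,c_2)$, $c_1>0$. This notion goes back to [11] and includes the tangential cone condition of [7]. Boţ and Hofmann [2] allowed general index functions of the residual. A second line of work assumes *range invariance* [10, 12, 19]. Two-sided factorizations of derivatives are used in [15] to compare degrees of ill-posedness.

In the theory of rates, all these conditions serve as sufficient conditions. The converse theorems known to us conclude smoothness of the solution, or a variational inequality for one fixed penalty. They concern linear operators [4, 6, 16, 18] or assume structure of $F$ in advance [17]. Some variational inequality holds for nearly every nonlinear problem [5], but it need not be related to the linearization.

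Here we ask: *if the rates predicted by the linearization are correct, what follows for the nonlinearity of $F$?* One penalty tests the operator in only one direction, so we let $\xi$ vary and keep $u^\dagger$ and the Bregman distance fixed. The answer is that the two known mechanisms, added together, account for all cases. For $(c_1,c_2)=(1,0)$ in Hilbert space, theorem 4.1 says that the error and residual rates of the linear theory hold for all admissible initial guesses near $u^\dagger$ exactly when, locally,

$$F(u)-F(u^\dagger)-F'(u^\dagger)(u-u^\dagger)=y+F'(u^\dagger)e,$$

$$\|y\|\le K\|F(u)-F(u^\dagger)\|,\qquad \|e\|\le K\|u-u^\dagger\|^2 .$$

No uniformity of the rates with respect to the initial guess is assumed.

Section 2 introduces the setting and the new condition. Section 3 proves its sufficiency by adapting the arguments of [8, 9]. The two converse theorems are in section 4, together with examples that mark their scope. Section 5 treats backward semilinear heat equations, and section 6 lists what remains open.

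## 2. General assumptions and the degree of nonlinearity modulo the range

The following assumption is in force throughout.

**Assumption 2.1.**

*(1) $U$ and $V$ are real reflexive Banach spaces. The operator $F:\mathcal D(F)\subseteq U\to V$ is weakly sequentially continuous, and its domain is weakly sequentially closed.*

*(2) $\Omega:U\to[0,\infty]$ is convex and lower semi-continuous. The element $u^\dagger\in\mathcal D:=\mathcal D(F)\cap\mathcal D(\Omega)$ satisfies $F(u^\dagger)=v$.*

*(3) For some $\xi_0\in\partial\Omega(u^\dagger)$, $\underline c>0$ and $1<q<\infty$, the Bregman distance satisfies*

$$D(u):=\Omega(u)-\Omega(u^\dagger)-\langle\xi_0,u-u^\dagger\rangle\ge\underline c\,\|u-u^\dagger\|^q\qquad(u\in U).$$

*(4) The one-sided directional derivatives of $F$ at $u^\dagger$ towards points of $\mathcal D$ are given by a bounded linear operator $A=F'(u^\dagger)$.*

For $u\in\mathcal D$ we abbreviate

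$$h=u-u^\dagger,\qquad D=D(u),\qquad r=r(u)=\|F(u)-v\|,\qquad \operatorname{rem}(u)=F(u)-v-Ah .$$

*Near $u^\dagger$* means for all $u\in\mathcal D$ with $D+r$ sufficiently small. Constants $C$ may change from line to line. We fix $c_1>0$ and $c_2\ge0$ with $c_1+c_2\le1$, and set

$$b=\frac1{1-c_2},\qquad \kappa=bc_1\in(0,1],\qquad a=\frac{\kappa}{p-\kappa},\qquad q'=\frac q{q-1}.$$

The *admissible subgradients* form the Banach space $Z=\overline{\mathcal R(A^*)}$, which is $U^*$ if $A$ is injective. Balls and Baire category refer to $Z$. For $\xi\in Z$ we use in (1.1) the penalty

$$\Omega_\xi(u)=D(u)+\langle\xi,h\rangle .$$

It differs from $\Omega$ by an affine functional, has the subgradient $\xi$ at $u^\dagger$, and has the same Bregman distance $D$. By Young's inequality,

$$\Omega_\xi\ge\tfrac12D-C\|\xi\|^{q'}, \tag{2.1}$$

so minimizers exist.

**Example 2.2** (initial guesses)**.** In a Hilbert space with $D=\|h\|^2$, the penalty $\Omega_\xi$ equals $\|u-u^*\|^2$ up to a constant, where $\xi=2(u^\dagger-u^*)$.

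With the distance function $d_\xi(R)=\min_{\|w\|\le R}\|\xi-A^*w\|$, put

$$\varphi_\xi(\delta)=\inf_{R\ge0}\big\{(1+R)^b\delta^\kappa+d_\xi(R)^{q'}\big\}. \tag{2.2}$$

For $0<\delta\le1$ we have $\delta^\kappa\le\varphi_\xi(\delta)\le1+\|\xi\|^{q'}$, and $\varphi_\xi(\delta)\to0$ as $\delta\to0$. The function is concave in $\delta$, and convex and locally bounded in $\xi$. Hence it is continuous in each variable. We call a parameter choice *balanced* if $\alpha(\delta)\asymp\delta^p/\varphi_\xi(\delta)$.

These are the rate and the parameter choice of [8]. For $\xi\in\mathcal R(A^*)$ we have $\varphi_\xi(\delta)\asymp\delta^\kappa$, as in [8, theorem 3.3]. Otherwise $\varphi_\xi(\delta)\asymp d_\xi(R_\delta)^{q'}$, where $R_\delta$ solves $d_\xi(R)^{q'}=R^b\delta^\kappa$, as in [8, theorem 4.6].

Let $\mathcal S$ be the set of those $\xi\in Z$ for which some balanced choice gives

$$D(u_\alpha^\delta)=\mathcal O(\varphi_\xi(\delta)),\qquad r(u_\alpha^\delta)=\mathcal O(\delta)\qquad\text{as }\delta\to0, \tag{2.3}$$

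uniformly over data and minimizers. The constants may depend on $\xi$ in any way. The pairing of an error rate with a residual rate is already present in [3].

**Definition 2.3.** *The operator $F$ is of degree $(c_1,c_2)$ modulo the range if there is $K>0$ such that for every $u$ near $u^\dagger$ some $e\in U$ satisfies*

$$\|e\|\le KD,\qquad \|\operatorname{rem}(u)-Ae\|\le Kg,\qquad\text{where } g:=r^{c_1}D^{c_2}+r^\kappa .$$

**Remark 2.4.** The definition relates to the known conditions as follows.

(A) The degree $(c_1,c_2)$ of [8] is the inequality $\|\operatorname{rem}(u)\|\le Kr^{c_1}D^{c_2}$. It is covered by $e=0$.

(B) Range invariance in the form $\operatorname{rem}(u)=Ae$ with $\|e\|\le KD$ gives degree $(1,0)$ modulo the range.

(C) The degree $(0,1)$, for which the method of [8] gives no result, is the condition

$$\|\operatorname{rem}(u)\|\le K_0D\qquad\text{near }u^\dagger. \tag{2.4}$$

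In example 2.2 it holds whenever $F$ has a Lipschitz derivative on a convex domain. Under (2.4) the summand $r^\kappa$ in $g$ can be dropped. Indeed, if $r^\kappa\le D$, then $r^\kappa\le r^{c_1}D^{c_2}$. If $D\le r^\kappa$, then $D\le r^{c_1}D^{c_2}$ and we take $e=0$. The summand is also redundant when $c_2=0$.

## 3. Equivalent forms of the condition and convergence rates

**Lemma 3.1.** *The following are equivalent.*

*(a) $F$ is of degree $(c_1,c_2)$ modulo the range.*

*(b) There is $K>0$ such that for all $u\in\mathcal D$ and $w\in V^*$*

$$|\langle A^*w,h\rangle|\le K\|A^*w\|\,D+K\|w\|\,g. \tag{3.1}$$

*(c) There are $\rho,C>0$ such that $-\Omega_{A^*w}\le C(1+\|w\|)^br^\kappa$ on $\mathcal D$ whenever $\|A^*w\|\le\rho$.*

**Proof.** (a)⇒(b). Near $u^\dagger$, use $Ah=(F(u)-v)-(\operatorname{rem}(u)-Ae)-Ae$ and $r\le r^\kappa$. All other $u$ satisfy $D\ge\varepsilon$ or $D<\varepsilon\le r$, with a fixed $\varepsilon>0$. By coercivity they satisfy

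$$\|h\|\le CD\qquad\text{or}\qquad\|h\|\le Cr^\kappa, \tag{3.2}$$

and either inequality gives (3.1).

(b)⇒(a). The set $\{y-Ae:\|y\|\le Kg,\ \|e\|\le KD\}$ is convex and weakly compact. Its support function is the right-hand side of (3.1). By separation it contains $Ah$, say $Ah=y-Ae$. Then $\operatorname{rem}(u)-Ae=F(u)-v-y$ has norm at most $(K+1)g$ when $r\le1$.

(b)⇒(c). For each $\varepsilon>0$, Young's inequality turns (3.1) into

$$|\langle A^*w,h\rangle|\le(K\|A^*w\|+\varepsilon)D+C_\varepsilon(1+\|w\|)^br^\kappa. \tag{3.3}$$

Take $\varepsilon=1/2$ and $\rho=1/(2K)$.

(c)⇒(b). Let $A^*w\ne0$ and $u\ne u^\dagger$. Put $H=D+r^\kappa$ and

$$1/s=\max\{\|A^*w\|/\rho,\ \|w\|(r^\kappa/H)^{1/b}\}.$$

Then $\|sA^*w\|\le\rho$ and $(s\|w\|)^br^\kappa\le H$. Applying (c) to $\pm sw$ gives

$$|\langle A^*w,h\rangle|\le CH/s\le C\|A^*w\|H+C\|w\|r^{c_1}H^{c_2}.$$

This implies (3.1), because $\|A^*w\|r^\kappa\le\|A\|\|w\|g$ and $c_1+\kappa c_2=\kappa$. □

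Suppose that these conditions hold. For $\xi\in\mathcal R(A^*)$ define

$$\gamma(\xi)=\inf\{\beta\ge0:\ \text{there is }C\text{ with }-\langle\xi,h\rangle\le\beta D+Cr^\kappa\text{ on }\mathcal D\}.$$

This functional is sublinear, and $\gamma(\xi)\le K\|\xi\|$ by (3.3). It therefore has a unique continuous sublinear extension to $Z$, again denoted by $\gamma$.

**Theorem 3.2.** *Let $F$ be of degree $(c_1,c_2)$ modulo the range, and let $\xi\in Z$ satisfy $\gamma(\xi)<1$. Then (2.3) holds for every balanced choice. In particular, it holds if $K\|\xi\|<1$ with $K$ from (3.1).*

**Proof.** Choose $\beta>0$ and $\xi_1=A^*w_1$ with $\gamma(\xi_1)<1-3\beta$ and $K\|\xi-\xi_1\|<\beta$. For given $\delta$, choose $w$ with

$$(1+\|w\|)^b\delta^\kappa+\|\xi-A^*w\|^{q'}\le2\varphi_\xi(\delta). \tag{3.4}$$

For small $\delta$ we then have $K\|A^*(w-w_1)\|\le\beta$. Write

$$\xi=\xi_1+A^*(w-w_1)+(\xi-A^*w).$$

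We estimate the first term by the definition of $\gamma$ and the second by (3.3) with $\varepsilon=\beta/2$. For the third we use $\|\xi-A^*w\|\|h\|\le\beta D/2+C\|\xi-A^*w\|^{q'}$. Together these give

$$\beta D\le\Omega_\xi+C\varphi_\xi(\delta)\big(1+(r/\delta)^\kappa\big)\qquad\text{on }\mathcal D. \tag{3.5}$$

Let $u=u_\alpha^\delta$ and $m=\|F(u)-v^\delta\|/\delta$. Then $r\le(1+m)\delta$, and comparison with $u^\dagger$ gives $\Omega_\xi(u)\le(1-m^p)\delta^p/\alpha$. For a balanced choice, (3.5) yields

$$D/\varphi_\xi(\delta)+m^p\le C(1+m^\kappa).$$

Since $p>\kappa$, both terms on the left are bounded. □

The smallness condition of [3] restricts the source element $w$ and so prevents $R\to\infty$. The condition $\gamma(\xi)<1$ restricts only $\xi$.

## 4. Converse results

The first main theorem shows that the condition on $F$ in theorem 3.2 is necessary and that the condition on $\xi$ is generically necessary.

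**Theorem 4.1.** *The set $\mathcal S$ contains a neighbourhood of $0$ in $Z$ if and only if $F$ is of degree $(c_1,c_2)$ modulo the range. In that case $\mathcal S$ is the union of the open convex set $\{\gamma<1\}$ and a meagre set.*

The second main theorem concerns three other ways in which the prediction $\varphi_\xi$ could be correct.

- **(P1)** *Conditional stability:* $\sup\{D(u):u\in\mathcal D,\ r(u)\le\delta,\ \Omega_\xi(u)\le\Omega_\xi(u^\dagger)\}=\mathcal O(\varphi_\xi(\delta))$.
- **(P2)** *The error rate alone:* the first estimate in (2.3) holds for some balanced choice.
- **(P3)** *An arbitrary rule:* both estimates in (2.3) hold for some choice $\alpha=\alpha(\delta,v^\delta)$, which may use knowledge of $u^\dagger$.

**Theorem 4.2.** *Assume (2.4).*

*(i) $F$ is of degree $(c_1,c_2)$ modulo the range if and only if $\mathcal S$ is non-meagre, and if and only if (P1) holds for a non-meagre set of $\xi$.*

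*(ii) Let $c_2>0$. Then each of (P2) and (P3) holds for a non-meagre set of $\xi$ if and only if $F$ is of degree $(c_1,c_2)$ modulo the range.*

*(iii) Let $c_2=0$. If (P2) or (P3) holds for a non-meagre set of $\xi$, then $F$ is of degree $((1-\varepsilon)c_1,\varepsilon)$ modulo the range for every $0<\varepsilon<1$.*

Part (ii) is a direct converse of [8, theorem 4.6]. Example 4.7 shows that (iii) is false with $\varepsilon=0$.

To prepare the proofs, write $\tau=\delta^p/\varphi_\xi(\delta)$. For $N\in\mathbb N$, let $E_N^0,\dots,E_N^3$ consist of those $\xi\in Z$ for which the respective statement holds for every $0<\delta\le1/N$.

- $E_N^0$: for some $\alpha\in[\tau/N,N\tau]$, some minimizer $u$ of $r^p/\alpha+\Omega_\xi$ satisfies $D(u)\le N\varphi_\xi(\delta)$ and $r(u)\le N\delta$.
- $E_N^1$: $D(u)\le N\varphi_\xi(\delta)$ whenever $r(u)\le\delta$ and $\Omega_\xi(u)<0$.
- $E_N^2$: as for $E_N^0$, without the bound on $r(u)$.
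- $E_N^3$: for every $u$ with $r(u)\le\delta$ there is $\tilde u\in\mathcal D$ with $\Omega_\xi(\tilde u)\le\Omega_\xi(u)$, $D(\tilde u)\le N\varphi_\xi(\delta)$ and $r(\tilde u)\le N\delta$.

**Lemma 4.3.** *These sets are closed. We have $\mathcal S\subseteq\bigcup_NE_N^0$, and every $\xi$ with property (P$j$) lies in $\bigcup_NE_N^j$.*

**Proof.** For $E_N^0$ and $E_N^2$ the inclusions follow by taking $v^\delta=v$, and for $E_N^1$ the inclusion is immediate. For $E_N^3$ take $v^\delta=F(u)$. Then every minimizer $\tilde u$ satisfies $\Omega_\xi(\tilde u)\le\Omega_\xi(u)$, whatever $\alpha$ is.

For closedness, let $\xi_k\to\xi$ and fix $\delta$, so that $\varphi_{\xi_k}(\delta)\to\varphi_\xi(\delta)>0$. For $E_N^1$, note that $\Omega_\xi(u)<0$ implies $\Omega_{\xi_k}(u)<0$ for large $k$. In the other cases, the elements $u_k$ whose existence is asserted are bounded by coercivity. Along a subsequence they converge weakly, and the parameters $\alpha_k$ converge to a positive limit. The functionals $r$ and $D$ are weakly sequentially lower semi-continuous, and $\langle\xi_k,u_k-u^\dagger\rangle$ converges. Hence all the inequalities, including minimality, pass to the limit. □

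From now on $N$ is fixed and $\xi$ ranges over a bounded set. Constants may depend on both. By continuity, as $\delta$ runs through $(0,1/N]$, the number $\tau$ takes every value in an interval $(0,\bar\tau]$ that is independent of $\xi$. For $\xi=A^*w$ we have $\varphi_\xi\le(1+\|w\|)^b(\tau\varphi_\xi)^{\kappa/p}$, that is,

$$\varphi_\xi(\delta)\le(1+\|w\|)^{b(1+a)}\tau^a. \tag{4.1}$$

We use the defect of the Tikhonov functional, as in [14]:

$$W_\xi(\alpha)=-\min_{\mathcal D}\,(r^p/\alpha+\Omega_\xi).$$

It is non-decreasing in $\alpha$ and bounded by (2.1). For $\sigma\ge1$,

$$W_\xi(\tau/N)\le C\sigma^{1+a}\tau^a\ \text{ for all }\tau\le\bar\tau\quad\Longrightarrow\quad-\Omega_\xi\le C'\sigma r^\kappa\ \text{ on }\mathcal D, \tag{4.2}$$

with $C'$ independent of $\sigma$. Indeed, boundedness extends the hypothesis to all $\tau>0$. In $-\Omega_\xi\le r^p/\alpha+W_\xi(\alpha)$ we then take $\alpha=r^{p-\kappa}/\sigma$, or let $\alpha\to0$ if $r=0$.

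The next lemma adapts the passage from residual rates to variational inequalities in [16, 17]. What matters here is the dependence on $w$.

**Lemma 4.4.** *If $\xi=A^*w\in E_N^0$, then $-\Omega_\xi\le C(1+\|w\|)^br^\kappa$ on $\mathcal D$. The constant is uniform for bounded $\xi$.*

**Proof.** Put $\sigma=(1+\|w\|)^b$, let $\tau\le\bar\tau$, and set $\tau_j=2^{-j}\tau$. By (4.1) there are $\alpha_j\in[\tau_j/N,N\tau_j]$ and corresponding minimizers $u_j$ with

$$D(u_j)+r(u_j)^p/\tau_j\le C\sigma^{1+a}\tau_j^a .$$

Since $W_\xi(\alpha_j)\le-\Omega_\xi(u_j)$, testing the problem for $\alpha_{j+1}$ with $u_j$ gives

$$W_\xi(\alpha_j)-W_\xi(\alpha_{j+1})\le r(u_j)^p/\alpha_{j+1}\le C\sigma^{1+a}\tau_j^a .$$

Also $W_\xi(\alpha_j)\le\|\xi\|\|u_j-u^\dagger\|\to0$. Summation yields $W_\xi(\tau/N)\le W_\xi(\alpha_0)\le C\sigma^{1+a}\tau^a$, and (4.2) applies. □

**Proof of theorem 4.1.** Sufficiency is theorem 3.2. Conversely, let $\mathcal S$ contain an open ball about $0$. By Baire's theorem, some $E_N^0$ contains a ball inside it. By density we may take the centre to be $\xi_1=A^*w_1$. The point $-\xi_1$ lies in $\mathcal S$, hence in some $E_{N'}^0$. For small $\|A^*w\|$, lemma 4.4 applies to both terms in

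$$\Omega_{A^*w}=\tfrac12\Omega_{A^*(w_1+2w)}+\tfrac12\Omega_{-\xi_1}.$$

This proves condition (c) of lemma 3.1.

It remains to show that the closed sets $E_N^0\cap\{\gamma\ge1\}$ have empty interior. Suppose one of them contains a ball. Lemma 4.4 gives $\gamma\le1$ on a dense subset of this ball, so $\gamma=1$ on all of it. This contradicts positive homogeneity. □

**Proof of theorem 4.2.** If $F$ has the degree in question, theorem 3.2 and (3.5) give all four properties on the non-empty open set $\{\gamma<1\}$.

For the converse statements, lemma 4.3 allows us to assume that the relevant set $E_N^j$ contains the closed ball of radius $\rho>0$ about some $\xi_1=A^*w_1$. By (2.4) and (3.2) there is $L\ge1$ with

$$\|Ah\|\le LH\quad\text{on }\mathcal D,\qquad H=D+r^\kappa. \tag{4.3}$$

Put $\Lambda=1+L+L\|w_1\|$, so that $|\Omega_{\xi_1}|\le(\Lambda-1)H$. For $\|A^*w\|\le\rho$, let $Q(w)\ge0$ be the least constant with

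$$-\langle A^*w,h\rangle\le\Lambda D+Q(w)\,r^\kappa\qquad\text{on }\mathcal D,$$

and set $Q(w)=\infty$ if there is none. By (4.3), $Q(w)\le L$ for $\|w\|\le1$. It suffices to prove

$$Q(w)\le C\|w\|^{b'}\qquad\text{for }\|w\|\ge1,\ \|A^*w\|\le\rho, \tag{4.4}$$

with $b'=b$ in (i) and (ii), and $b'=1/(1-\varepsilon)$ in (iii). Indeed, division by $\Lambda$ then gives condition (c) of lemma 3.1 for the degree $(\kappa/b',1-1/b')$.

Fix such a $w$ and put $\xi=\xi_1+A^*w$. Then

$$-\langle A^*w,h\rangle=\Omega_{\xi_1}-\Omega_\xi\le\Lambda H-\Omega_\xi. \tag{4.5}$$

Points with $r\ge1/N$ cause no difficulty, because there $-\Omega_\xi\le Cr^\kappa$ by (2.1).

*The case $j=0$.* Lemma 4.4 and (4.5) give (4.4).

*The case $j=1$.* Let $r<1/N$ and $t:=-\langle A^*w,h\rangle>\Lambda H$. Put $s=\Lambda H/t\in(0,1)$. Then $\Omega_{\xi_1+sA^*w}(u)\le-H<0$. Letting $\delta\downarrow r$ in the definition of $E_N^1$ gives

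$$D\le N(1+\|w_1\|+s\|w\|)^br^\kappa .$$

By (4.3), $s\|w\|\ge\Lambda/L\ge1$. Hence $H\le C(s\|w\|)^br^\kappa$ and $t=\Lambda H/s\le C\|w\|^br^\kappa$. This proves (4.4).

*The cases $j=2,3$.* We compare $w$ with a smaller multiple of itself. We claim that

$$Q(w)\le B\theta^{-1}\big(Q(\theta w)+\|w\|^b\big)\qquad(0<\theta<1), \tag{4.6}$$

where $B$ is independent of both $w$ and $\theta$. In the proof of this claim no constant depends on $\theta$.

Assume $Q(\theta w)<\infty$ and put $\sigma=\Lambda+\theta^{-1}(Q(\theta w)+\|w\|^b)$. The definition of $Q(\theta w)$ gives

$$-\Omega_\xi\le2\Lambda\theta^{-1}D+\sigma r^\kappa\qquad\text{on }\mathcal D. \tag{4.7}$$

By (4.5), the claim follows once we show $-\Omega_\xi\le C\sigma r^\kappa$. To do so, we apply (4.7) only at points where $D$ is known to be small.

For $j=3$, let $r(u)<\delta\le1/N$ and take $\tilde u$ from the definition of $E_N^3$. Since $\varphi_\xi(\delta)\le C\|w\|^b\delta^\kappa$,

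$$-\Omega_\xi(u)\le-\Omega_\xi(\tilde u)\le C\theta^{-1}\|w\|^b\delta^\kappa+\sigma(N\delta)^\kappa\le C\sigma\delta^\kappa .$$

Now let $\delta\downarrow r(u)$.

For $j=2$, let $\tau\le\bar\tau$ and take $\alpha$ and the minimizer $u$ from the definition of $E_N^2$. By (4.1) and (4.7),

$$W_\xi(\tau/N)\le W_\xi(\alpha)\le C\theta^{-1}\|w\|^{b(1+a)}\tau^a+\sigma r(u)^\kappa-r(u)^p/\alpha\le C\sigma^{1+a}\tau^a .$$

The last step uses $\sigma x^\kappa-x^p/\alpha\le\sigma^{1+a}\alpha^a$ for $x\ge0$. Now (4.2) completes the proof of (4.6).

In both (ii) and (iii) we have $b'>1$ and $b'\ge b$. Fix $\theta$ with $B\theta^{b'-1}\le1/2$, and let $J$ be the first integer with $\theta^J\|w\|<1$. Iterating (4.6) gives

$$Q(w)\le\sum_{i=0}^{J-1}(B/\theta)^{i+1}\|\theta^iw\|^{b'}+(B/\theta)^JL\le(B/\theta)(2+L)\|w\|^{b'},$$

because $(B/\theta)^{J-1}\le\theta^{-(J-1)b'}\le\|w\|^{b'}$. This is (4.4). □

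In the following examples $u^\dagger=0$, $D=\|u\|^2$, and $\mathbf e_n$ denotes the $n$th unit vector.

**Example 4.5** (smallness can be needed)**.** The injective map $F(x,y)=(x+y^2,y^3)$ on $\mathbb R^2$ is of degree $(1,0)$ modulo the range, with $e=(y^2,0)$. Here $Z=\mathbb R\times\{0\}$. The inequalities $x\le r$ and $-x\le y^2+r$, together with the curve $x=-y^2$, show that $\gamma(s,0)=\max(s,0)$.

**Example 4.6** (generic failure)**.** On $\ell^2\times\ell^2$ let

$$F(x,y)=\big((x_n/n+y_n^2)_n,\ (2^{-n}y_n)_n\big).$$

This quadratic operator is weakly sequentially continuous and injective, has injective derivatives, and satisfies (2.4). For $u=(-\mathbf e_n,\mathbf e_n)/n$ and $w=(\mathbf e_n,0)$, the left-hand side of (3.1) is $n^{-2}$ and the right-hand side is $\mathcal O(n^{-3})$. This holds for every pair $(c_1,c_2)$ with $c_1>0$. Thus, for each such pair, (P1), (P2) and (P3) all fail outside a meagre set of initial guesses. The limitation that [8] met at degree $(0,1)$ is therefore not an artefact of the proof.

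**Example 4.7** (the loss at $c_2=0$ is unavoidable)**.** Let $p=2$ and $(c_1,c_2)=(1,0)$. Put $B=\operatorname{diag}(1/n)$ on $\ell^2$ and $l(t)=\sqrt{\log(\mathrm e+t)}$. On $\{B\zeta:\|\zeta\|\le1\}\times\mathbb R$ define

$$F(x,y)=Bx/l(t),\qquad s=\|Bx\|,\quad t=y^2/s,$$

with $F(0,y)=0$. Then $\|F(x,y)-Bx\|\le y^2$. Assumption 2.1 and (2.4) hold with $A(x,y)=Bx$ and $Z=\ell^2\times\{0\}$. For $x=\mathbf e_n/n$, $t=\sqrt n$ and $w=\mathbf e_n$, the left-hand side of (3.1) is $s$ and the right-hand side is $o(s)$. So $F$ is not of degree $(1,0)$ modulo the range.

Nevertheless, (P2) and (P3) hold for every $\xi\in Z$. Write $\varphi=\varphi_\xi(\delta)\ge\delta$ and take $\alpha=\delta^2/(\lambda\varphi)$ with $\lambda\ge1$. Let $(x,y)$ be a minimizer. If $x=0$, then $y=0$. Otherwise put $l=l(t)$ and $m=r/\delta$, so that $s=ml\delta$.

Comparison with $u^\dagger$ and (3.4) give $(m-1)_+^2\le1+2(ml+1)/\lambda$. Stationarity in $y$ and $\|y\,\partial_yF\|\le r/l^2$ give $\alpha y^2\le(r+\delta)r/l^2$. Hence

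$$m\le C(1+l/\lambda),\qquad y^2=tml\delta\le\lambda\varphi(1+m)m/l^2. \tag{4.8}$$

On the domain we have $\|x\|^2\le s$. Distinguishing $t\ge1$ from $t<1$ gives $s\le\max(y^2,C\delta)$. For the error it thus remains to bound $y^2$.

For $\lambda=1$, (4.8) gives $y^2\le C\varphi$, which proves (P2).

For (P3) take $\lambda=l(\varphi/\delta)$. By (4.8), $tl^3\le C(\lambda+l)\varphi/\delta$. If $l^2\ge\lambda$, this gives $tl\le C\varphi/\delta$. If $l^2<\lambda$, the same bound follows from $tl\le C\exp(l^4)\le C\exp(\lambda^2)$. Consequently $l\le C\lambda$, $m\le C$ and $y^2\le C\varphi$.

## 5. Application to backward semilinear heat equations

Let $G\subset\mathbb R^n$ be a bounded domain with $n\le3$, and let $f\in C^2(\mathbb R)$ satisfy $|f'|,|f''|\le M$. On $U=V=L^2(G)$ put $F(u)=y(T)$, where $y$ is the mild solution of

$$y_t=\Delta y+f(y),\qquad y|_{\partial G}=0,\qquad y(0)=u .$$

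Compactness of the heat semigroup and Gronwall's inequality show that $F$ maps weakly convergent sequences to norm convergent ones. We use the penalty $\|u-u^*\|^2$. Rates for other regularization schemes are known under smoothness assumptions on the solution; see, for example, [13].

**Theorem 5.1.** *At every $u^\dagger\in L^2(G)$, the operator $F$ is of degree $(1,0)$ modulo the range, with $Z=L^2(G)$ and $\gamma=0$. Thus for every $u^*\in L^2(G)$, with $\xi=2(u^\dagger-u^*)$, a balanced choice gives*

$$\|u_\alpha^\delta-u^\dagger\|^2=\mathcal O\Big(\inf_{R\ge0}\{(1+R)\delta+d_\xi(R)^2\}\Big).$$

For instance, let $\xi\in\mathcal R((A^*A)^{\mu/2})$ with $0<\mu<1$. Then $d_\xi(R)=\mathcal O(R^{-\mu/(1-\mu)})$, as recalled in [8, example 4.9]. We obtain $\|u_\alpha^\delta-u^\dagger\|=\mathcal O(\delta^{\mu/(1+\mu)})$ without any smallness condition.

The proof uses a logarithmic convexity estimate of the classical kind [1]. We include the argument because the exact exponents are needed.

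**Lemma 5.2.** *Let $c$ be measurable with $|c|\le M$, and let $z$ be a mild solution of $z_t=\Delta z+cz$ with zero boundary values. Then*

$$\|z(t)\|\le C(M,T)\,\|z(0)\|^{1-t/T}\|z(T)\|^{t/T}\qquad(0<t<T).$$

**Proof.** Consider an interval $[t_0,t_1]$ with $M(t_1-t_0)\le1/2$, and put $Y=\mathrm e^{\lambda t}z$ for $\lambda\in\mathbb R$. Apply Duhamel's formula forwards from $t_0$ on the non-positive spectral subspace of $\Delta+\lambda$, and backwards from $t_1$ on the positive one. This gives

$$\max\|Y\|\le\|Y(t_0)\|+\|Y(t_1)\|+\tfrac12\max\|Y\|.$$

Optimizing over $\lambda$ proves the assertion on $[t_0,t_1]$ with constant 4. In particular, $z(t)$ is zero either for all $t$ or for none.

In the latter case take a grid $t_j=jT/k$ with $k\ge4MT$. The second differences of $\log\|z(t_j)\|$ are at least $-2\log4$. Hence $\log\|z(t_j)\|+j^2\log4$ is convex in $j$. This proves the assertion at the grid points, and the short-interval estimate covers the points between them. □

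**Proof of theorem 5.1.** Let $y^\dagger$ be the solution starting at $u^\dagger$. The difference $z=y-y^\dagger$ solves an equation as in lemma 5.2, with $z(0)=h$ and $\|z(T)\|=r$. Comparison with the Gaussian kernel gives $\|z(t)\|_\infty\le Ct^{-n/4}\|h\|$ and $r\le C\|h\|$.

Let $A$ be the time-$T$ solution operator of $\zeta_t=\Delta\zeta+f'(y^\dagger)\zeta$. It is injective by lemma 5.2, so $Z=L^2(G)$. Let $\psi$ solve

$$-\psi_t=\Delta\psi+f'(y^\dagger)\psi,\qquad\psi(T)=w,$$

with zero boundary values. Then $\psi(0)=A^*w$ and

$$\langle w,\operatorname{rem}(u)\rangle=\int_0^T\langle\psi,\ f(y)-f(y^\dagger)-f'(y^\dagger)z\rangle\,dt .$$

The integrand is bounded in modulus by $M\|z\|_\infty\|z\|\|\psi\|$. Apply lemma 5.2 to $z$ and, with time reversed, to $\psi$. The exponents match, and we get

$$|\langle w,\operatorname{rem}(u)\rangle|\le C\|h\|\int_0^Tt^{-n/4}\big(\|A^*w\|\|h\|\big)^{1-t/T}\big(\|w\|r\big)^{t/T}dt. \tag{5.1}$$

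Since $n\le3$, the right-hand side is at most $C\|A^*w\|\|h\|^2+C\|w\|\|h\|r$. Thus $A$ is the Fréchet derivative, and (3.1) holds for $\|h\|\le1$. For $\|h\|>1$ it is trivial.

For $h\neq0$, (5.1) also gives

$$\|\operatorname{rem}(u)\|\le C\|h\|^2\int_0^Tt^{-n/4}(r/\|h\|)^{t/T}dt .$$

Given $\beta>0$, dominated convergence provides $\varepsilon>0$ such that $r\le\varepsilon\|h\|$ implies $\|\operatorname{rem}(u)\|\le\beta\|h\|^2$. If instead $r>\varepsilon\|h\|$, then $\|Ah\|\le\|A\|r/\varepsilon$. Hence $\|Ah\|\le\beta D+C_\beta r$ for all $u$, which gives $\gamma=0$. Theorem 3.2 completes the proof. □

**Example 5.3** (both classical conditions fail)**.** Let $G=(0,\pi)$ and $u^\dagger=0$. In addition, let $f$ be smooth and non-negative, with $f(s)=s^2$ for $|s|\le1$. Then $A=\mathrm e^{T\Delta}$.

*Range invariance fails.* For $u=\varepsilon\sin x$ with $\varepsilon>0$, the solution is smooth up to the boundary for $t>0$. By comparison $y\ge\varepsilon\mathrm e^{-t}\sin x$, so $y_x(0,T)>0$. The equation gives $y_{xx}(0,t)=0$ and then $y_{xxxx}(0,T)=-2y_x(0,T)^2\ne0$. All even derivatives of an element of $\mathcal R(A)$ vanish at $0$. Thus $\operatorname{rem}(u)\notin\mathcal R(A)$.

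*Every degree with $c_1>0$ in the sense of [8] fails.* Let $P$ project onto the span of $\sin jx$, $j<k$, and put $z_0=k^{-3}\mathrm e^{-k^2t}\sin kx$. Consider the Lyapunov–Perron equation

$$z(t)=z_0(t)+\int_0^t\mathrm e^{(t-s)\Delta}(I-P)z(s)^2\,ds-\int_t^T\mathrm e^{(t-s)\Delta}Pz(s)^2\,ds$$

in the norm $\|z\|_*=\max_t\mathrm e^{k^2t}\|z(t)\|_{H_0^1}$. The space $H_0^1(0,\pi)$ is an algebra, and both propagators have norm at most $\mathrm e^{-k^2(t-s)}$. So the integrals define a quadratic map of norm $\mathcal O(k^{-2})$.

Since $\|z_0\|_*=\mathcal O(k^{-2})$, the contraction principle gives for large $k$ a solution with $\|z-z_0\|_*=\mathcal O(k^{-6})$. It satisfies $|z|\le1$ and therefore solves the semilinear equation. For $u_k=z(0)\to0$ we obtain

$$r(u_k)\le C\mathrm e^{-k^2T},\qquad\langle\sin,\operatorname{rem}(u_k)\rangle=\int_0^T\mathrm e^{t-T}\langle\sin,z(t)^2\rangle\,dt\ge ck^{-8}$$

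with $c>0$. This excludes $\|\operatorname{rem}(u)\|\le Kr^{c_1}D^{c_2}$ in every neighbourhood of $0$. It also shows that a bound of $\|Ah\|$ by an index function of $r$, as assumed in [2], can be at best logarithmic.

## 6. Conclusions

Under assumption 2.1, the degree of nonlinearity of [8] becomes necessary and sufficient for the rates (2.3) at all small admissible subgradients once it is taken modulo the range, in the sense of definition 2.3. Under (2.4) there is a dichotomy: the set of subgradients with these rates either contains a neighbourhood of $0$ or is meagre. Section 5 shows that the enlarged class contains natural problems outside both classical classes, and that the dual form (3.1) can be checked with an adjoint equation.

Two questions are not settled here. First, our converse theorems need a non-meagre set of subgradients. Hölder source sets are meagre when $\mathcal R(A)$ is not closed, so we draw no conclusion from rates on these sets alone. Second, (P2) restricts the parameter choice and (P3) restricts the residual. We do not know which condition on $F$ corresponds to the error rate alone under a completely arbitrary parameter choice.

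## References

[1] Agmon S and Nirenberg L 1967 Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space *Commun. Pure Appl. Math.* **20** 207–29

[2] Boţ R I and Hofmann B 2010 An extension of the variational inequality approach for obtaining convergence rates in regularization of nonlinear ill-posed problems *J. Integral Equations Appl.* **22** 369–92

[3] Engl H W, Kunisch K and Neubauer A 1989 Convergence rates for Tikhonov regularization of nonlinear ill-posed problems *Inverse Problems* **5** 523–40

[4] Flemming J 2017 A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations, arXiv:1712.01499

[5] Flemming J 2017 There always is a variational source condition for nonlinear problems in Banach spaces, arXiv:1709.05809

[6] Flemming J, Hofmann B and Mathé P 2011 Sharp converse results for the regularization error using distance functions *Inverse Problems* **27** 025006

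[7] Hanke M, Neubauer A and Scherzer O 1995 A convergence analysis of the Landweber iteration for nonlinear ill-posed problems *Numer. Math.* **72** 21–37

[8] Hein T and Hofmann B 2009 Approximate source conditions for nonlinear ill-posed problems—chances and limitations *Inverse Problems* **25** 035003

[9] Hofmann B, Kaltenbacher B, Pöschl C and Scherzer O 2007 A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators *Inverse Problems* **23** 987–1010

[10] Hofmann B, Mathé P and Pereverzev S V 2007 Regularization by projection: approximation theoretic aspects and distance functions *J. Inv. Ill-Posed Problems* **15** 527–45

[11] Hofmann B and Scherzer O 1994 Factors influencing the ill-posedness of nonlinear problems *Inverse Problems* **10** 1277–97

[12] Kaltenbacher B 2024 Convergence rates under a range invariance condition with application to electrical impedance tomography, arXiv:2403.18704

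[13] Khoa V A 2021 Convergence of a spectral regularization of a time-reversed reaction-diffusion problem with high-order Sobolev-Gevrey smoothness, arXiv:2109.02870

[14] Kindermann S 2016 Convex Tikhonov regularization in Banach spaces: new results on convergence rates *J. Inv. Ill-Posed Problems* **24** 341–50

[15] Kindermann S and Hofmann B 2025 Operator ordering by ill-posedness in Hilbert and Banach spaces, arXiv:2502.03164

[16] Miller P 2020 Variational regularization theory based on image space approximation rates, arXiv:2009.00490

[17] Miller P and Hohage T 2020 Maximal spaces for approximation rates in $\ell^1$-regularization, arXiv:2005.14674

[18] Neubauer A 1997 On converse and saturation results for Tikhonov regularization of linear ill-posed problems *SIAM J. Numer. Anal.* **34** 517–27

[19] Tautenhahn U and Jin Q 2003 Tikhonov regularization and a posteriori rules for solving nonlinear ill-posed problems *Inverse Problems* **19** 1–21
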